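# Discount Schedules for Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to turn a prior into an anytime bandit algorithm is to act, in each period $t$, optimally for a discounted problem whose discount factor $1-1/h_t$ increases with $t$. Farias and Gutin showed that approximations to this rule with $h_t=t$ meet the Lai–Robbins bound for independent Bernoulli arms, and asked whether the idea extends to dependent arms. We determine exactly when it does, among nondecreasing schedules with $h_t\ge t/2$. The rule attains the Graves–Lai bound, including its constant, in all finite models if and only if $\log h_T\sim\log T$ and the integers $\lfloor\log h_t\rfloor$, $t\le T$, take only $o(\log T)$ distinct values. The same conditions are necessary and sufficient for Gaussian linear models, contextual ones included, with optimality understood in prior probability. The planning horizon must therefore skip almost every scale. The schedule $h_t=t$ fails, and with $A$ arms it can lose a factor arbitrarily close to $A-2$. Rounding $t$ up to the next number of the form $2^{k^2}$ succeeds, with no forced exploration and no reference to the lower bound.

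**Keywords:** multiarmed bandits • dependent arms • discounting • asymptotic optimality

## 1. Introduction

In a multiarmed bandit problem, a decision maker pays for information by giving up reward. If she has a prior and discounts the future at a fixed rate, dynamic programming tells her how much information to buy. For independent arms the answer is the index rule of Gittins (1979). With a fixed discount factor, however, she may stop buying too soon and settle on an inferior arm for good.

Farias and Gutin (2022) proposed a remedy: in period $t$, act as the problem with discount factor $1-1/t$ prescribes. They proved that a family of approximations to this rule meets the lower bound of Lai and Robbins (1985) for independent Bernoulli arms with uniform priors. The recipe itself does not refer to independence, and they close by asking whether it extends to contextual problems with dependent arms.

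More is at stake in that setting. Optimism and Thompson sampling can miss the optimal regret by an arbitrary factor (Lattimore and Szepesvári 2017), and the known optimal algorithms are designed around the optimization problem that defines the lower bound. A positive answer would let us leave the design of exploration to Bayes' rule and dynamic programming. There are two obstacles:

1. **No Index.** With dependent arms the discounted problem does not decompose, so there is no index to compare with a confidence bound. The policy also changes its objective as it runs, so it does not inherit optimality from any one of the problems it solves.

2. **Shared Information.** One arm may supply evidence against several rival hypotheses at once. An optimal policy must exploit this, and a planner that extends its horizon a little at a time may never find it worthwhile.

This paper shows that the second obstacle is real and identifies the schedules that overcome it. Our contributions are the following:

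1. **An Exact Characterization.** Replanning with discount factor $1-1/h_t$ is regret optimal if and only if $h_t=t^{1+o(1)}$ and $h_t$ skips almost every scale (Theorem 1). The equivalence holds for the class of finite models with arbitrary feedback and, separately, for the class of Gaussian linear models.

2. **Failure of the Usual Schedules.** The choices $h_t=t$ and $h_t=t\log t$, repeated doubling and repeated squaring all fail. They do so in a model with four arms and a standard normal prior, on an open set of parameters. In finite models the loss can grow linearly with the number of arms (Proposition 1).

3. **The Cost of Extending a Horizon.** Raising the horizon from $h$ to $H$ increases the optimal discounted regret by at most the Graves–Lai price of $\log(H/h)$ units of evidence, plus an overhead of order $1-h/H$ (Lemma 2). The overhead is bounded however large the jump is, which explains why few large jumps are better than many small ones.

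In short, the framework does extend to dependent arms, but its schedule has to change.

### 1.1. Relevant Literature

**1.1.1. Regret Optimality with Dependent Arms.** Agrawal et al. (1989) found the optimal regret constant for finite parameter sets, and Graves and Lai (1997) did so for general ones. Matching algorithms include those of Combes et al. (2017), Lattimore and Szepesvári (2017), Hao et al. (2020), Dong and Ma (2023), and Wagenmaker and Foster (2023). That the constant can be attained is therefore known. Those guarantees hold at each parameter, which for Gaussian models is stronger than the convergence proved here. Our subject is which discount schedules lead a Bayesian planner to attain the constant unaided.

Our analysis uses a comparison policy that estimates, verifies and then commits. This design goes back to Chernoff (1959) and is close to the algorithm of Dong and Ma (2023). Its test statistics are e-values; see Ramdas (2026) for their role in optimal regret with independent arms.

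**1.1.2. Bayesian Algorithms.** Kaufmann (2018) proves the optimality of Bayesian index rules for independent arms. Russo and Van Roy (2018) show how optimism and posterior sampling overlook informative arms, and Kirschner et al. (2021) give a frequentist version of information-directed sampling that is optimal for linear bandits. Hutter (2002) gives conditions under which Bayesian planning with a growing horizon achieves the optimal average reward.

**1.1.3. Gittins Indices and Changing Horizons.** Brezzi and Lai (2000) study incomplete learning under a fixed discount factor. Lattimore (2016) and Russo (2021) relate Gittins indices to confidence bounds. Besson and Kaufmann (2018) analyze doubling schemes that restart the algorithm, whereas the planner here keeps all its data. Increasing discount factors are also used in reinforcement learning (Dong et al. 2022). We know of no earlier result showing that a horizon must grow in jumps.

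### 1.2. Structure of the Paper

Section 2 sets out the model. Section 3 defines the policy, shows how slow growth fails and bounds the cost of extending the horizon. Section 4 proves the characterization and discusses computation. Section 5 concludes. The longer proofs are in the appendices.

## 2. Model and Preliminaries

### 2.1. Arms

There are $A\ge2$ arms and an unknown parameter $\theta\in\Theta$ with prior $q$. A pull of arm $a$ returns a fresh observation with law $P_{\theta,a}$. The reward is a known function of the arm and the observation, with finite mean $\mu_a(\theta)$. Write
$$\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta),\qquad \mathrm{KL}_a(\theta,\lambda)=\mathrm{KL}(P_{\theta,a}\,\|\,P_{\lambda,a}),$$
and let $a^*(\theta)$ be the best arm when it is unique. We consider two classes of models.

*Finite models.* Here $\Theta$ is finite and $q$ charges every point. Each point has a unique best arm, and distinct points differ in the law of some arm. The observations are otherwise arbitrary. For example, an arm may be a map from contexts to actions, or a policy in an episodic Markov decision process.

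*Gaussian linear models.* Here $\Theta=\mathbb R^d$ and $q$ is a nondegenerate normal law. A pull of $a$ draws a matrix $B$ from a known, finitely supported law that depends on $a$. It reveals $B$ and $Y=B\theta+\xi$, where $\xi$ is standard normal. Given $a$ and $B$, the reward is affine in $Y$. Thus $\mu_a$ is affine, with some gradient $x_a$. We assume that the functions $\mu_a$ are distinct and that the $x_a$ span $\mathbb R^d$. With $V_a=\mathsf E[B^\top B]$, we have $\mathrm{KL}_a(\theta,\lambda)=\frac12\|\theta-\lambda\|_{V_a}^2$ and $\sum_aV_a\succ0$. This class covers linear bandits, correlated normal arms, side observations, simultaneous pulls and linear contextual bandits with finitely many contexts.

A set $K\subseteq\Theta$ is *tie-free* if it is compact and each of its points has a unique best arm.

### 2.2. Policies

A policy pulls arm $\pi_t$ in period $t$. Let $\mathcal F_t$ be the history after $t$ periods, $y_t$ the posterior, and $N_a(t)$ the number of pulls of $a$. Expectations without a subscript average over $\theta\sim q$.

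### 2.3. Frequentist Regret and Regret Optimality

Let $\widehat R(T)=\sum_{t\le T}\Delta_{\pi_t}(\theta)$ and $R_\theta(T)=\mathsf E_\theta\widehat R(T)$. For $a=a^*(\theta)$, define
$$\Lambda(\theta)=\{\lambda\in\Theta: P_{\lambda,a}=P_{\theta,a},\ \Delta_a(\lambda)>0\},$$
$$c(\theta)=\inf\Big\{\sum_{b\ne a}\eta_b\Delta_b(\theta):\ \eta\ge0,\ \sum_{b\ne a}\eta_b\mathrm{KL}_b(\theta,\lambda)\ge1\ \text{ for all }\lambda\in\Lambda(\theta)\Big\},$$
with $0\cdot\infty=0$. This constant is finite in both classes.

The Graves–Lai bound says that if $R_\lambda(T)=o(T^\epsilon)$ for all $\lambda\in\Theta$ and all $\epsilon>0$, then
$$\liminf_{T}R_\theta(T)/\log T\ge c(\theta).\tag{1}$$
See Graves and Lai (1997) and Combes et al. (2017). Our proofs use (1) only for finite models.

We call a policy *regret optimal* if $R_\theta(T)/\log T\to c(\theta)$ in $q$-probability. In a finite model this means convergence at every $\theta$.

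### 2.4. Discounted Objective

For a distribution $y$ on $\Theta$, put $W_a(y)=\int\Delta_a\,dy$ and $s(y)=\min_aW_a(y)$. For a *horizon* $h\ge1$ and $\gamma=1-1/h$, the optimal discounted regret is
$$\Phi_h(y)=\inf_\pi\mathsf E_y\sum_{t\ge1}\gamma^{t-1}\Delta_{\pi_t}(\theta).$$
Minimizing it is the same as maximizing discounted reward, and randomization does not lower it. If $y^a$ is the posterior after one pull of $a$, then
$$\Phi_h(y)=\min_a\{W_a(y)+\gamma\,\mathsf E_y\Phi_h(y^a)\}.\tag{2}$$
Clearly $\Phi_h\le hs$, and $\Phi_h$ is nondecreasing in $h$. Both $s$ and $\Phi_h$ are infima of linear functions of $y$. Hence $s(y_t)$ and $\Phi_h(y_t)$ are supermartingales under every policy.

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on the time, the horizon or the posterior.

## 3. Replanning with an Increasing Discount Factor

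A *schedule* is a nondecreasing sequence with $h_t\ge\max(1,t/2)$. This includes the three schedules $t$, $t+\alpha$ and $2^{\lfloor\log_2t\rfloor}$ of Farias and Gutin (2022). The *replanning policy* is the following:

> In period $t$, pull an arm that attains the minimum in (2) for $h=h_t$ and $y=y_{t-1}$.

All our results hold for every measurable way of breaking ties. For independent arms this is the Gittins index policy with discount factor $1-1/h_t$.

### 3.1. Slowly Increasing Discount Factors and Regret

Roughly speaking, the planner keeps the evidence against each rival hypothesis above $\log h_t$. When this threshold rises slowly, it overtakes the rivals one at a time. The planner then treats each rival with the arm that is cheapest for that rival alone, and passes over a slightly dearer arm that would treat them all.

**Proposition 1.** *Suppose $h_{t+1}/h_t$ is bounded. For every $A\ge4$ and $\tau\in(1,2]$, there is a finite model with $A$ arms and a parameter $\theta$ with $c(\theta)>0$ at which the replanning policy satisfies*
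$$\liminf_T\frac{R_\theta(T)}{\log T}\ge\frac{A-2}{\tau}\,c(\theta).$$

The proof is in Appendix A.

### 3.2. The Cost of Extending the Horizon

Fix a tie-free set $K$ and a continuous function $g$ on $K$ with $g>c$. In a finite model we always take $K=\Theta$. Define
$$\bar g(y)=\int_Kg\,dy,\qquad \psi(y)=\int_{\Theta\setminus K}(1+\|\theta\|)\,dy,$$
so that $\psi=0$ in a finite model. Both functions are linear in $y$ and give martingales when evaluated at $y_t$.

**Lemma 1.** *For all $y$ and $1\le h\le H$,*
$$\Phi_H(y)\le\bar g(y)\log(H/h)+C\big[1+\log(1+hs(y))+H^{2/3}\psi(y)\big].\tag{3}$$

**Lemma 2.** *For all $y$ and $1\le h\le H$,*
$$\Phi_H(y)-\Phi_h(y)\le(1-h/H)\,\Phi_H(y),\tag{4}$$
$$\Phi_H(y)-\Phi_h(y)\le\bar g(y)\log(H/h)+C(1-h/H)\big[1+H^{2/3}\psi(y)\big].\tag{5}$$

Both lemmas are proved in Appendix B. The first term in (5) is the price that the lower bound requires. The second is an overhead, which is comparable to the first when $H/h$ is bounded and negligible when $H/h$ is large.

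### 3.3. Schedules That Skip Scales

Call $\lfloor\log h_t\rfloor$ the *scale* of period $t$, and let
$$M(T)=\#\{\lfloor\log h_t\rfloor:t\le T\},\qquad \rho_t=\frac1{h_t}+1-\frac{h_t}{h_{t+1}}.$$
The number of scales visited controls the total overhead:
$$\sum_{t\le T}\rho_t\le8M(T).\tag{6}$$
Indeed, fewer than $2e^{i+1}$ periods have scale $i$, so their terms $1/h_t$ sum to at most $2e$. Since $1-h_t/h_{t+1}\le\min\{1,\log(h_{t+1}/h_t)\}$, their remaining terms sum to at most $2$.

This suggests schedules such as
$$h_t=\min\{2^{k^2}:k\ge0,\ 2^{k^2}\ge t\},\tag{7}$$
for which $\log h_T\sim\log T$ and $M(T)=O(\sqrt{\log T})$.

## 4. Analysis and Regret Bounds

**Theorem 1.** *For any schedule, the following are equivalent.*

*(a) The replanning policy is regret optimal in every finite model.*

*(b) The replanning policy is regret optimal in every Gaussian linear model.*

*(c) $\log h_T\sim\log T$ and $M(T)=o(\log T)$.*

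The schedule $h_t=t$ and repeated doubling violate the second condition in (c). Repeated squaring violates the first. Schedule (7) satisfies both.

**Proof.** Write $\varphi_t=\Phi_{h_t}(y_{t-1})$ and $w_t=W_{\pi_t}(y_{t-1})$. By (2) and the supermartingale property,
$$\mathsf E[\Phi_{h_t}(y_t)\mid\mathcal F_{t-1}]\le\varphi_t-w_t+\varphi_t/h_t.\tag{8}$$
Fix $\epsilon\in(0,1)$. Since $s(y_{t-1})\le w_t$, inequality (3) with $H=h=h_t$ gives
$$\varphi_t\le\epsilon h_tw_t+C\big[1+h_t^{2/3}\psi(y_{t-1})\big],$$
where $C$ now depends on $\epsilon$. Combining this with (8) and (5), we obtain
$$(1-\epsilon)w_t\le\varphi_t-\mathsf E[\varphi_{t+1}\mid\mathcal F_{t-1}]+\bar g(y_{t-1})\log\frac{h_{t+1}}{h_t}+C\rho_t\big[1+h_{t+1}^{2/3}\psi(y_{t-1})\big].\tag{9}$$

Assume (c), and consider a finite model with $g=c+\epsilon$. Take expectations in (9), sum over $t$ and use (6):
$$(1-\epsilon)\int R_\theta(T)\,dq\le\varphi_1+\Big(\int c\,dq+\epsilon\Big)\log h_{T+1}+CM(T).$$
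Therefore $\limsup_T\int R_\theta(T)\,dq/\log T\le\int c\,dq$. In particular $R_\theta(T)=O(\log T)$ for every $\theta$, so (1) applies at every $\theta$. As $q$ charges each of the finitely many points, $R_\theta(T)/\log T\to c(\theta)$ for all $\theta$. This proves that (c) implies (a).

The same argument does not apply directly to a Gaussian prior, because parameters close to a tie dominate the Bayes regret. The next lemma deals with this.

**Lemma 3 (Sufficiency in Gaussian Models).** *Under (c), every tie-free set $K_0$ in a Gaussian linear model satisfies*
$$\mathsf E\Big[\mathbb 1\{\theta\in K_0\}\,\big|\widehat R(T)/\log T-c(\theta)\big|\Big]\to0.$$

*Proof Outline.* We sum (9) only over stretches of time that the posterior mean spends away from ties. A martingale argument bounds the number of such stretches. The remaining periods contribute finite expected regret on $K_0$. Appendix C gives the full proof.

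Tie-free sets have prior mass arbitrarily close to one, so Lemma 3 shows that (c) implies (b).

For the converses we use a *survey model* with parameter $(\theta_1,\theta_2)$ and four arms:

- Arm $0$ pays zero and is uninformative.
- Arm $j\in\{1,2\}$ reveals and pays a draw from $N(\theta_j,1)$.
- Arm $3$, the survey, pays $-\tau$ and reveals independent draws from $N(\theta_1,1)$ and $N(\theta_2,1)$.

Let $\tau/2<\beta_1<\beta_2<\tau$. The prior is either standard normal or uniform on the four points $(\pm\beta_1,\pm\beta_2)$. These choices give a Gaussian linear model and a finite model, respectively.

**Lemma 4 (Necessity).** *If (c) fails, there are $\tau>0$ and a sequence $T_k\to\infty$ such that, for all such $\beta_1,\beta_2$ and under either prior,*
$$\liminf_kR_\theta(T_k)/\log T_k>c(\theta)\qquad\text{at }\theta=(-\beta_1,-\beta_2).$$
*For $h_t=t$ one may take $\tau=6$ and $T_k=k$.*

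*Proof Outline.* An optimal policy learns $\theta_2$ through surveys and pulls arm 2 only $o(\log T)$ times. If the schedule visits a positive fraction of the scales, then a positive fraction of the surveys leave arm 1 settled and arm 2 in doubt. The planner follows each of these with a pull of arm 2. Appendix D gives the full proof.

The parameters in Lemma 4 have positive mass under either prior. Hence each of (a) and (b) implies (c). □

### 4.1. A Limited Lookahead

Solving (2) appears to require looking about $h_t$ periods ahead. In finite models a much shorter lookahead is enough. Define
$$\Phi_h^0=hs,\qquad \Phi_h^D(y)=\min_a\{W_a(y)+\gamma\,\mathsf E_y\Phi_h^{D-1}(y^a)\}.$$
This is the optimal discounted regret when one must commit to an arm after $D$ pulls.

**Proposition 2.** *In a finite model with schedule (7), the policy that pulls a minimizing arm for $\Phi_{h_t}^{D}(y_{t-1})$, where $D=1+\lceil\log^3h_t\rceil$, is regret optimal.*

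The proof is in Appendix B.4. If there are finitely many possible observations, the posteriors reachable in $D$ pulls are indexed by vectors of counts. For a fixed model, each decision then takes a number of arithmetic operations that is polynomial in $\log t$.

## 5. Conclusions

Replanning with an increasing discount factor attains the optimal regret constant with dependent arms exactly when the horizon grows like $t^{1+o(1)}$ and skips almost every scale. Large jumps make the rival hypotheses fall due together, so that the planner sees the value of the information they share.

Three questions remain. For Gaussian models we prove convergence in prior probability, and we do not know whether it holds at every parameter with a unique best arm. Our results are asymptotic and do not identify the best jump sizes at practical horizons. Finally, the cost of the lookahead in Proposition 2 grows quickly with the size of the model, and it would be useful to find a planner as cheap as an optimistic Gittins index.

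## Appendix A. Proof of Proposition 1

Let $m=A-2$ and $h_{t+1}\le Qh_t$, where $Q\ge1$. Choose $0<z\le1/h_1$ with $10Qz<(\tau-1)/3$. The parameter takes the values $0,1,\dots,m$, and the prior odds of $j$ against $0$ are $z^j$. The arms are as follows:

- Arm $0$ pays zero and is uninformative.
- Arm $j\in\{1,\dots,m\}$ pays $-1$, except that under parameter $j$ it pays $(1+z^m)/(1-z^m)$ with probability $1-z^m$. Its mean under $j$ is $1$.
- The survey pays $-\tau$. Under parameter $j\ge1$ it displays $j$ with probability $1-z^m$. Otherwise it displays nothing.

At $\theta=0$, arm $j$ and the survey both have divergence $m\log(1/z)$ from parameter $j$. Hence $c(0)=\tau/(m\log(1/z))$. The observations at $\theta=0$ are deterministic, and the odds of $j$ are $o_j=z^{j+mn_j}$, where $n_j$ counts pulls of arm $j$ and of the survey. These odds are always distinct powers of $z$.

All mean rewards lie in $[-2,1]$. At horizon $h$ we have three necessary conditions.

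(i) If arm $j\ge1$ is optimal, then $ho_j\ge1/3$. To see this, replace the first pull by arm $0$ and continue as though $-1$ had been seen. This gains $1$ unless the parameter is $j$, in which case it loses at most $3h$.

(ii) If the survey is optimal, then $h\sum_{i\ne j}o_i\ge(\tau-1)/3$ for every $j\ge1$. Replace the first pull by arm $j$, and read a high payoff as the display $j$. This gains at least $\tau-1$ under parameters $0$ and $j$, and loses at most $3h$ otherwise.

(iii) If arm $0$ is optimal, then $ho_j\le5$ for every $j\ge1$. In this case the optimal discounted reward is zero. Trying arm $j$ once, and keeping it only after a high payoff, earns at least $-1+(h-1)o_j/4$.

We claim that $h_t\max_jo_j\le5Q$ at the start of every period. This holds at $t=1$. If it holds at $t$, the odds other than the largest sum to at most $10Qz/h_t$. By (i) and (ii), the policy pulls arm $0$ or the arm with the largest odds. In the first case (iii) gives the claim at $t+1$. In the second case the maximum of the odds is multiplied by at most $z\le1/Q$, which again gives the claim.

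So the survey is never used, and $N_j(T)\ge\log T/(m\log(1/z))-O(1)$ for every $j\ge1$. Summing over $j$ proves the proposition. □

## Appendix B. Properties of the Discounted Regret

### B.1. Local Tests

**Lemma B.1.** *Let $a=a^*(\theta_0)$ and $r>c(\theta_0)$. There are an open neighborhood $U$ of $\theta_0$, positive integers $n_b$, numbers $I,\zeta>0$ and finitely many bounded functions $f_{jb}$ of an observation such that:*

*(i) each $\lambda$ with $\Delta_a(\lambda)>0$ has an index $j$ with $\int e^{f_{jb}}\,dP_{\lambda,b}\le1$ for all arms $b$;*

*(ii) each $\theta\in U$ has $a^*(\theta)=a$, $\sum_bn_b\Delta_b(\theta)\le rI$, and $\sum_bn_b\int f_{jb}\,dP_{\theta,b}\ge I+\zeta$ for all $j$.*

*Moreover, $c$ is upper semicontinuous at $\theta_0$.*

**Proof.** Choose $\eta_b>0$ for $b\ne a$ with $\sum_{b\ne a}\eta_b\Delta_b(\theta_0)<r$, such that $\sum_{b\ne a}\eta_b\mathrm{KL}_b(\theta_0,\cdot)$ has infimum greater than $1$ on $\Lambda(\theta_0)$. Let
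$$F=\{\lambda:\mu_b(\lambda)\ge\mu_a(\lambda)\text{ for some }b\ne a\}.$$
If $\lambda\in F$ and $\mathrm{KL}_a(\theta_0,\lambda)=0$, then $\lambda$ lies in the closure of $\Lambda(\theta_0)$. This is immediate in a finite model. In a Gaussian model, $\theta_0+u(\lambda-\theta_0)\in\Lambda(\theta_0)$ for every $u>1$.

The compact sets $\{\lambda\in F:\sum_b\eta_b\mathrm{KL}_b(\theta_0,\lambda)\le1\}$, for $\eta_a=1,2,\dots$, therefore decrease to the empty set. Fix an $\eta_a$ for which the set is empty.

The Donsker–Varadhan formula states that
$$\mathrm{KL}(P\|P')=\sup\Big\{\int f\,dP:\ f\text{ bounded},\ \int e^f\,dP'<1\Big\}.$$
So each $\lambda\in F$ has bounded functions $f_b$ with $\int e^{f_b}\,dP_{\lambda,b}<1$ for all $b$ and
$$\sum_b\eta_b\int f_b\,dP_{\theta_0,b}>1.\tag{B.1}$$
The same functions serve a neighborhood of $\lambda$. Finitely many such families thus cover any compact part of $F$.

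In a Gaussian model we must also cover distant $\lambda$. For each arm $b$ and each of its matrices $B_0$, set $f_b=u$ on $\{B=B_0,\ \|Y-B_0\theta_0\|\le u\}$, $f_b=-u$ on the rest of $\{B=B_0\}$, and $f_b=0$ elsewhere. Use the zero function for the other arms. For a large fixed $u$, (B.1) holds. Also $\int e^{f_b}\,dP_{\lambda,b}\le1$ once $\|B_0(\lambda-\theta_0)\|$ is large. Since $\sum_bV_b\succ0$, these families cover the complement of a compact set.

Finitely many strict inequalities involve $\eta$ and $\theta_0$. They persist when $\eta_b$ is replaced by a nearby rational $n_b/I$ and $\theta_0$ by a nearby $\theta$. This proves (i) and (ii). By the same variational formula, $(n_b/I)$ is feasible in the definition of $c(\theta)$ for each $\theta\in U$. Hence $c\le r$ on $U$. □

### B.2. Proof of Lemma 1

We construct a policy and bound its regret. We count the regret of exploratory pulls without discounting, and charge $H\Delta_a(\theta)$ for committing to arm $a$ forever.

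*The fallback.* In a finite model, the fallback commits to an arbitrary arm. In a Gaussian model, it pulls each arm $\lceil H^{2/3}\rceil$ times and commits to the arm with the best average reward. Gaps and standard deviations of rewards are at most $C(1+\|\theta\|)$. So the Gaussian fallback costs at most $CH^{2/3}(1+\|\theta\|)$, and
$$\Phi_H(y)\le CH^{2/3}\int(1+\|\theta\|)\,dy.\tag{B.2}$$
This proves (3) when $\psi(y)>1$. From now on $\psi(y)\le1$, so that $W_a(y)\le C$ for all $a$. Put $L_a=\log(1+HW_a(y))$.

*The tests.* The function $g-c$ is positive and lower semicontinuous on $K$, so it is at least some $3\epsilon>0$. Apply Lemma B.1 at each $\theta_0\in K$ with $r=c(\theta_0)+\epsilon$. Shrink $U$ so that $r\le g-\epsilon$ on $U\cap K$, and keep finitely many of these tests whose neighborhoods cover $K$.

From $m$ pulls of each arm we can select a test such that $\mathbb P_\theta(\theta\notin U)\le Ce^{-\kappa m}$ for all $\theta\in K$. In a finite model, use maximum likelihood. In a Gaussian model, use least squares and a Lebesgue number of the cover.

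*An attempt of size $m$.* Select a test in this way, using fresh pulls, and let $a$ be its arm. Then play batches, each consisting of $n_b$ pulls of every arm $b$. Let $S_{j,n}$ be the sum of the values $f_{jb}$ over the first $n$ batches. Abandon the attempt as soon as $S_{j,n}<nI-m$ for some $j$. If the attempt survives $\lceil(L_a+2m)/I\rceil$ batches, commit to $a$.

The policy makes attempts of sizes $m_0,m_0+1,\dots$, and uses the fallback after $\lceil\log H\rceil$ failures. The attempts take at most $C(1+\log H)^2$ pulls in total.

*Wrong commitments.* Suppose $\Delta_a(\theta)>0$ for the selected arm $a$. By (i) and Markov's inequality, the attempt survives $n$ batches with probability at most $e^{m-nI}$. Its expected length is therefore at most $Cm$, and it commits with probability at most $e^{-L_a-m}$. Averaged over $y$, all commitments made in attempts cost at most
$$\sum_a\sum_{m\ge1}HW_a(y)e^{-L_a-m}\le A.$$

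*Exploration when $\theta\in K$.* Write $L=L_{a^*(\theta)}$. There are three cases.

- If $\theta\in U$, the attempt costs at most $(g(\theta)-\epsilon)L+Cm$. By (ii) and Hoeffding's lemma, $\exp\{-\kappa(S_{j,n}-nI)\}$ is a supermartingale for small $\kappa$. So the attempt is abandoned with probability at most $Ce^{-\kappa m}$.
- If $\theta\notin U$ and $a=a^*(\theta)$, the attempt costs at most $C(L+m)$.
- If $a\ne a^*(\theta)$, its expected cost is at most $Cm$.

An attempt thus has expected cost at most $Cm+(g(\theta)-\epsilon+Ce^{-\kappa m})L$, and fails with probability at most $Ce^{-\kappa m}$. For a large fixed $m_0$, the attempts together cost at most $C+g(\theta)L$. The fallback is reached with probability at most $1/H$ and contributes at most $C$.

*Exploration when $\theta\notin K$.* The attempts and the fallback cost at most $CH^{2/3}(1+\|\theta\|)$.

Adding these contributions, the policy costs at most
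$$C+\int_Kg(\theta)\log\big(1+HW_{a^*(\theta)}(y)\big)\,dy+CH^{2/3}\psi(y).$$
Now use $\log(1+HW)\le\log(H/h)+\log(1+hW)$. Let $\hat a$ minimize $W_a(y)$. The set of $\theta\in K$ with $a^*(\theta)\ne\hat a$ has mass $p\le Cs(y)$. By concavity $p\log(1+Ch)\le\log(1+Cph)$, so
$$\int_K\log\big(1+hW_{a^*(\theta)}(y)\big)\,dy\le2\log(1+hs(y))+C.$$
This gives (3). □

### B.3. Proof of Lemma 2

Let $y_0=y,y_1,\dots$ be the posteriors under the policy that is optimal for the fixed horizon $h$. Put $\gamma=1-1/h$ and $J=\Phi_H-\Phi_h$. By (2),
$$J(y)\le(1/h-1/H)\,\mathsf E_y\Phi_H(y_1)+\gamma\,\mathsf E_yJ(y_1).$$
Let $G$ be an independent time with $\mathbb P(G=n)=\gamma^{n-1}/h$ for $n\ge1$. Iterating gives
$$J(y)\le(1-h/H)\,\mathsf E_y\Phi_H(y_G).\tag{B.3}$$
The supermartingale property now yields (4).

Put $Z=1+h^{2/3}\psi(y)$. To deduce (5) from (B.3) and (3), it suffices to show that
$$\mathsf E_y\log(1+hs(y_G))\le CZ.\tag{B.4}$$
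Let $u_n=h\,\mathsf E_ys(y_n)$ and $\ell_n=\log(1+u_n)$. Both sequences are nonincreasing, and $\ell_0\le u_0\le ChZ$. This proves (B.4) when $h<2$, so assume $h\ge2$.

For $1\le n\le N=\lfloor h\rfloor$, let $m=\lfloor n/2\rfloor$. Using $\gamma^h\ge1/4$, then (3) with $H=h$, and then Jensen's inequality,
$$\frac{n\,u_n}{8h}\le\sum_{j=m}^n\gamma^{j-m}\frac{u_j}{h}\le\mathsf E_y\Phi_h(y_m)\le C(Z+\ell_m).$$
Since $\log(1+8Cx)\le C'+x/4$ for a constant $C'$ and all $x\ge0$, it follows that
$$\ell_n\le\log(h/n)+CZ+\tfrac14\ell_{\lfloor n/2\rfloor}.$$
Let $S=\sum_{n=1}^N\ell_n$. As $\sum_{n\le N}\log(h/n)\le h$, we get $S\le ChZ+(\ell_0+2S)/4$. Hence $S\le ChZ$. By Jensen's inequality, the left side of (B.4) is at most $S/h+\ell_N\le S/h+S/N\le CZ$. □

### B.4. Proof of Proposition 2

We first show that $\Phi_h\le\Phi_h^D\le\Phi_h+C$ when $D=1+\lceil\log^3h\rceil$. Only the upper bound for large $h$ needs proof.

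Draw $G$ as above and simulate $G$ periods of the optimal policy for horizon $h$. Use real pulls for the first $\lceil\log^2h\rceil$ requests for each arm. Answer later requests by sampling from the maximum likelihood estimate of that arm's law. The simulation can be coupled with a real run so that the two agree except with probability $O(h^{-2})$. The exceptional event costs $O(1)$, and otherwise the real pulls cost at most $\Phi_h(y)$ in expectation.

Next run the policy of Appendix B.2, with $H=h$, from the simulated posterior $y_G$. By (B.4) this costs at most $C$. The whole procedure commits within $O(\log^2h)\le D$ real pulls, which proves the bound.

The function $\Phi_h^D$ is an infimum of linear functions and is nonincreasing in $D$. So (8) holds for the lookahead policy with $\Phi^D$ in place of $\Phi$. By the bound just proved, so does (9), apart from an extra constant in each period in which $h_t$ changes. There are $o(\log T)$ such periods, and the proof that (c) implies (a) applies. □

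## Appendix C. Proof of Lemma 3

### C.1. A Property of Normal Posteriors

For a posterior $y=N(m,\Sigma)$, put $v(y)=\min_a\mathrm{Var}_y\,\mu_a(\theta)$.

**Lemma C.1.** *For every tie-free $K$ there is a tie-free $K'\supseteq K$ such that every posterior satisfies*
$$\mathbb 1\{m\in K\}\,y(\Theta\setminus K')+\mathbb 1\{m\notin K'\}\,y(K)\le Cs(y)^{0.92}+2e^{-1/(2v(y))}.$$

**Proof.** Assume $s(y)\le1$. Let $\delta$ be the smallest positive gap on $K$, and let $\hat a$ be a best arm at $m$. Under $y$, the variable $X_b=\mu_b(\theta)-\mu_{\hat a}(\theta)$ is normal with mean $-\Delta_b(m)$ and some variance $v_b$. Also $\mathsf E_yX_b^+\le s(y)$.

Set $r_b=\max\{\delta/200,\ 0.99\Delta_b(m)\}$, so that $\Delta_b(m)+0.01r_b\le1.03r_b$. If $v_b>0$, the normal tail bound gives
$$s(y)\ge0.01r_b\,\mathbb P_y(X_b\ge0.01r_b)\ge\kappa\exp\{-(1.04r_b)^2/(2v_b)\}.$$
Hence
$$\mathbb P_y(|X_b+\Delta_b(m)|>r_b)\le2e^{-r_b^2/(2v_b)}\le Cs(y)^{0.92}.$$
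This probability is zero if $v_b=0$. So, outside an event whose probability is at most the stated bound, some arm has means at $\theta$ and $m$ that differ by at most $1$, and
$$0.01\Delta_b(m)-\delta/200\le\mu_{\hat a}(\theta)-\mu_b(\theta)\le2\Delta_b(m)+\delta/200\quad\text{for all }b.$$

Suppose these inequalities hold and one of $m,\theta$ lies in $K$. Then $\hat a$ is best at both points, by a margin of at least $\delta/200$. All arm means are bounded by a constant at both points. Since the $x_a$ span $\mathbb R^d$, so are $\|m\|$ and $\|\theta\|$. These bounds define $K'$. □

### C.2. Coarse Bounds

Assume (c) for the rest of this appendix. By (8) and (4),
$$w_t\le\mathsf E\big[\varphi_t-\varphi_{t+1}+\varphi_t/h_t+(1-h_t/h_{t+1})\varphi_{t+1}\,\big|\,\mathcal F_{t-1}\big].$$
For $n<t\le T+1$ we have $\mathsf E[\varphi_t\mid\mathcal F_n]\le\Phi_{h_{T+1}}(y_n)$. So (6) gives
$$\mathsf E\Big[\sum_{n<t\le T}w_t\,\Big|\,\mathcal F_n\Big]\le(1+8M(T))\,\Phi_{h_{T+1}}(y_n).\tag{C.1}$$

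Next we show that $\Phi_h(q)=O(\log^4h)$. Let $n=\lceil h\rceil$. For $\sigma$-subgaussian rewards, the upper confidence bound algorithm with horizon $n$ pulls each suboptimal arm $b$ at most $3+16\sigma^2\log n/\Delta_b^2$ times in expectation (Lattimore and Szepesvári 2020, proof of theorem 7.1). We may take $\sigma=C\log n$ when $\|\theta\|\le\log n$, and the other parameters contribute $O(1)$ to the Bayes regret.

Each difference $\mu_a-\mu_b$ is a nonzero constant or a nondegenerate normal variable under $q$. Hence $q(0<\Delta_b\le x)\le Cx$, and the Bayes regret over $n$ periods is $O(\log^4n)$. Restarting every $n$ periods gives the claim.

From (C.1) and the monotonicity of $\mathsf Es(y_t)$, for $T\ge2$,
$$\mathsf E\sum_{t\le T}w_t\le C\log^5T,\qquad \mathsf Es(y_T)\le C\,T^{-1}\log^5T.\tag{C.2}$$

Write $y_t=N(m_t,\Sigma_t)$. Except with probability $Ce^{-\kappa t}$, every matrix of every arm occurs at least $\kappa t$ times in that arm's first $\lceil t/A\rceil$ draws. Some arm has been pulled that often by time $t$, so in that case $v(y_t)\le C/t$. Lemma C.1, (C.2) and Jensen's inequality now give
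$$\mathbb P(m_t\in K,\ \theta\notin K')+\mathbb P(\theta\in K,\ m_t\notin K')\le Ct^{-0.9}.\tag{C.3}$$

### C.3. A Pathwise Lower Bound

Let $t_k=2^k$ for $k\ge1$. By (C.2) and the maximal inequality, $\mathbb P(\sup_{t\ge t_k}s(y_t)>k^7/t_k)\le Ck^{-2}$. Thus $s(y_t)\le t^{-1+o(1)}$ almost surely.

The martingale $m_t$ converges. Since $s(y_t)\to0$, the posterior variance of every difference $\mu_a-\mu_b$ must tend to zero. Also $v(y_t)\to0$. Hence $\Sigma_t\to0$ and $m_t\to\theta$ almost surely.

Let $a=a^*(\theta)$ and $v_b=\|x_b-x_a\|_{\Sigma_t}^2$. If $x_b\ne x_a$, then $\log\mathsf E_{y_t}(\mu_b-\mu_a)^+\sim-\Delta_b(\theta)^2/(2v_b)$. Therefore
$$\Delta_b(\theta)^2/(2v_b)\ge(1-o(1))\log t.$$
Every $\lambda\in\Lambda(\theta)$ has $(x_b-x_a)^\top(\lambda-\theta)>\Delta_b(\theta)$ for some $b$. By the Cauchy–Schwarz inequality,
$$\tfrac12\|\lambda-\theta\|^2_{\Sigma_t^{-1}}\ge(1-o(1))\log t\quad\text{uniformly on }\Lambda(\theta).$$
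The strong law for the matrices, together with $\Sigma_t\to0$, gives $\Sigma_t^{-1}\preceq(1+o(1))\sum_bN_b(t)V_b$. So $(1+o(1))N_b(t)/\log t$ is feasible in the definition of $c(\theta)$, and
$$\liminf_T\widehat R(T)/\log T\ge c(\theta)\quad\text{almost surely}.\tag{C.4}$$

### C.4. Periods Away from Ties

Given $K_0$, let $K_1=K_0'$ be the set from Lemma C.1. Choose a tie-free $K_2$ that contains $K_1$ in its interior, and let $K=K_2'$. We apply (9) with this $K$.

Set $\chi_0=0$. For $k\ge1$, set $\chi_k=1$ if $m_{t_k}\in K_1$, set $\chi_k=0$ if $m_{t_k}\notin K_2$, and set $\chi_k=\chi_{k-1}$ otherwise. *Block $k$* consists of the periods $t_k<t\le t_{k+1}$, and for these periods we write $\chi(t)=\chi_k$. Set $\chi(1)=\chi(2)=0$.

Between consecutive changes of $\chi_k$, the $L^2$-bounded martingale $m_t$ moves by at least the distance from $K_1$ to the complement of $K_2$. The number of changes therefore has finite expectation, and $\chi_k$ converges to some $\chi_\infty$.

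By (C.3), $\theta\in K_0$ implies $\chi_\infty=1$, and $\chi_\infty=1$ implies $\theta\in K$, both almost surely. By (C.3) and Hölder's inequality, for $t$ in block $k$,
$$\mathsf E[\chi_k\psi(y_{t-1})]=\mathsf E[\chi_k(1+\|\theta\|)\mathbb 1\{\theta\notin K\}]\le Ct_k^{-0.8}.\tag{C.5}$$

Multiply (9) by $\chi(t)$, take expectations and sum over $t\le T$. There are three contributions on the right.

*The overhead.* By (C.5), (6) and (c), the terms containing $\rho_t$ sum to $o(\log T)$.

*The main term.* We have $\mathsf E[\chi(t)\bar g(y_{t-1})]\to\mathsf E[\chi_\infty g(\theta)]$. So these terms sum to $(\mathsf E[\chi_\infty g(\theta)]+o(1))\log T$.

*The telescoping term.* This is at most the expected sum of $\varphi_{t_k+1}$ over those $k$ with $t_k<T$ at which $\chi_k$ changes from $0$ to $1$. By (3), with $h=h_{t_k+1}$,
$$\varphi_{t_k+1}\le C\big[1+\log(1+k^7h/t_k)+k^{-7}t_k\,s(y_{t_k})+h^{2/3}\psi(y_{t_k})\big].$$
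The first two terms are deterministic and $o(k)$, and the number of changes has finite expectation. The last two terms, multiplied by $\chi_k$, have summable expectations by (C.2) and (C.5). The total is $o(\log T)$.

Put $X_T=\sum_{t\le T}\chi(t)\Delta_{\pi_t}(\theta)/\log T$. Let $\epsilon\downarrow0$, and let $g$ decrease to $c$ on $K$, which upper semicontinuity allows. We obtain $\limsup_T\mathsf EX_T\le\mathsf E[\chi_\infty c(\theta)]$. By (C.4), $\liminf_TX_T\ge\chi_\infty c(\theta)$ almost surely. Since $X_T\ge0$ and $\chi_\infty c(\theta)$ is bounded, these two facts imply
$$X_T\to\chi_\infty c(\theta)\quad\text{in }L^1.\tag{C.6}$$

### C.5. The Remaining Periods

In view of (C.6), it remains to prove that
$$\mathsf E\Big[\mathbb 1\{\theta\in K_0\}\sum_t(1-\chi(t))\Delta_{\pi_t}(\theta)\Big]<\infty.\tag{C.7}$$
Gaps on $K_0$ are bounded. Let $\delta$ be the smallest positive one.

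*Periods with $w_t\le t^{-0.05}$.* For any arm $a$, the variable $X=\mu_a(\theta)-\mu_{\pi_t}(\theta)$ is normal under $y_{t-1}$, with bounded variance. It exceeds $\delta/2$ with probability at most $2w_t/\delta$. For large $t$, the level $\delta/2$ therefore lies at least $\kappa\sqrt{\log t}$ standard deviations above its mean.

The standard normal tail $\bar F$ satisfies $\bar F(z+u)\le e^{-zu}\bar F(z)$ for $z,u\ge0$. Thus
$$\mathbb P(X\ge\delta\mid\mathcal F_{t-1})\le Cw_t\,e^{-\kappa\sqrt{\log t}}.$$
Regret on $K_0$ requires $X\ge\delta$ for some $a$. By (C.2), these periods contribute at most $Ck^5e^{-\kappa\sqrt k}$ in block $k$, which is summable.

*Periods with $w_t>t^{-0.05}$.* We use the Garsia–Neveu inequality (Dellacherie and Meyer 1982, theorem VI.99). It states that if $w_t\ge0$ is predictable and $\mathsf E[\sum_{t>n}w_t\mid\mathcal F_n]\le\mathsf E[Z\mid\mathcal F_n]$ for all $n$, then $\|\sum_tw_t\|_p\le p\|Z\|_p$ for $p\ge1$.

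By (C.1) and (B.2), it applies to the sum over block $k$ with $Z=Ct_k^{0.7}(1+\|\theta\|)$. So the number of these periods in block $k$ has $L^{10}$ norm at most $Ct_k^{0.75}$. By (C.3), $\mathbb P(\theta\in K_0,\ \chi_k=0)\le Ct_k^{-0.9}$. Hölder's inequality bounds the contribution of block $k$ by $Ct_k^{0.75-0.81}$, which is summable. This proves (C.7) and Lemma 3. □

## Appendix D. Proof of Lemma 4

We work under $\mathbb P_\theta$ with $\theta=(-\beta_1,-\beta_2)$. By Fatou's lemma, it is enough to find $\tau$ and $T_k$, depending only on the schedule, such that
$$\liminf_k\widehat R(T_k)/\log T_k>c(\theta)\quad\text{almost surely}.\tag{D.1}$$

### D.1. Regret and Evidence

Let $n_j=N_j+N_3$ be the number of observations of coordinate $j$. Put $\nu_j=2/\beta_j^2$ for the normal prior and $\nu_j=1/(2\beta_j^2)$ for the four-point prior. The constraints defining $c(\theta)$ reduce to $\eta_j+\eta_3\ge\nu_j$ for $j=1,2$. We have the identity
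$$\widehat R=\beta_1n_1+(\tau-\beta_1)n_2+(\beta_1+\beta_2-\tau)N_2.\tag{D.2}$$
Its coefficients are positive and $\nu_1>\nu_2$, so
$$c(\theta)=\beta_1\nu_1+(\tau-\beta_1)\nu_2.\tag{D.3}$$

The posterior is always a product measure. Let $e^{-E_{j,n}}$ be the posterior mean of $\theta_j^+$ after $n$ observations of coordinate $j$. Write the $n$th observation as $-\beta_j+\xi_{j,n}$, and let $\zeta_{j,n}=1/\nu_j-\sqrt{2/\nu_j}\,\xi_{j,n}$. Then, almost surely,
$$E_{j,n}-E_{j,n-1}-\zeta_{j,n}\to0,\qquad\text{and hence}\qquad E_{j,n}\sim n/\nu_j.\tag{D.4}$$

To check this, let $S_n$ be the sum of the first $n$ observations. For the four-point prior, $E_{j,n}=-2\beta_jS_n+\text{const}+o(1)$, which gives (D.4). For the normal prior,
$$E_{j,n}=\frac{S_n^2}{2(n+1)}+\frac32\log n+\text{const}+o(1).$$
With $m=S_n/(n+1)$ and next observation $Y$, the first term increases by $mY-m^2/2+(Y-m)^2/(2n+4)$. Almost surely $m=-\beta_j+O(n^{-1/3})$ and $Y=O(\sqrt{\log n})$, so (D.4) follows.

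We write $E_j(t)=E_{j,n_j(t-1)}$ for the evidence at the start of period $t$.

### D.2. Two Rules That the Planner Obeys

If arm $0$ is pulled only finitely often, regret is linear and (D.1) holds. So consider paths on which it is pulled infinitely often.

On these paths both $n_j$ tend to infinity. Indeed, when arm $0$ is optimal, the optimal discounted reward is zero. If the posterior of $\theta_j$ stayed fixed, then for large $h$ it would be profitable to pull arm $j$ once and keep it whenever its posterior mean became positive. Hence the posterior mean $(m_1,m_2)$ converges to $\theta$.

We claim that there is a deterministic constant $\Gamma>0$ such that, for all large $t$:

**(R1)** If coordinate $j$ is observed in period $t$, then $E_j(t)\le\log h_t+\Gamma$.

**(R2)** If arm $0$ is pulled in period $t$, then $E_j(t)\ge\log h_t-\Gamma$ for $j=1,2$.

For (R1), take an optimal policy for horizon $h_t$ whose first pull observes coordinate $j$. Imitate it while simulating every observation of that coordinate from an independent posterior draw of $\theta_j$. Replace each pull of arm $j$ by arm $0$. If the first pull is a survey, replace that pull by arm $3-j$.

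Because the posterior is a product, the imitated decisions have the same joint law with $\theta_{3-j}$ as the original ones. The imitation therefore loses at most $h_te^{-E_j(t)}$ after the first period. In the first period it gains $-m_j$ or $\tau+m_{3-j}$, and both converge to positive constants. Optimality of the original policy gives (R1).

For (R2), if arm $0$ is optimal at posterior $y$, then (2) gives $\Phi_h(y)=hW_0(y)$. For large $t$ we have $W_0(y)=s(y)\ge e^{-E_j(t)}$. Under the normal prior, apply Lemma C.1 to a small closed ball around $\theta$, and take the resulting set as $K$ in Lemma 1. Here $v(y)=0$, so Hölder's inequality gives $\psi(y)\le Cs(y)^{0.8}$. Under the four-point prior, $\psi=0$. In both cases (3) yields
$$hs\le C\big[1+\log(1+hs)+(hs)^{0.8}\big].$$
Thus $hs\le C$, which is (R2).

### D.3. The First Condition

Along any sequence of times $T$ with $\widehat R(T)=O(\log T)$, arm $0$ is eventually pulled in $[T/2,T]$. By (R2) and (D.4),
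$$n_j(T)\ge(\nu_j-o(1))\log h_{\lceil T/2\rceil}.\tag{D.5}$$
Since $h_t\ge t/2$, the condition $\log h_T\sim\log T$ can fail only if $\log h_{u_k}\ge(1+\alpha)\log u_k$ for some $\alpha>0$ and some $u_k\to\infty$. In that case (D.2), (D.3) and (D.5) give (D.1) with $T_k=2u_k$ and any $\tau$.

### D.4. The Second Condition

Suppose now that $\log h_T\sim\log T$, and that $M(T_k)\ge\alpha\log T_k$ for some $\alpha>0$ and $T_k\to\infty$. Choose $\tau^2\ge32/\alpha$, so that $\nu_1+\nu_2<\alpha/2$. For $h_t=t$ we may take $\alpha=1$, $T_k=k$ and $\tau=6$.

Consider a path on which (D.1) fails. Let $T$ run through a subsequence of the $T_k$ with $\widehat R(T)\le(c(\theta)+o(1))\log T$. By (D.2), (D.3) and (D.5),
$$n_j(T)\sim\nu_j\log T,\qquad N_2(T)=o(\log T).\tag{D.6}$$
We show that this is impossible outside a null set. The constants $L$, $D$ and $\Gamma'$ below are deterministic. The finitely many early periods in which the asymptotic statements above do not yet apply change each count by $O(1)$.

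*Step 1: There are many short windows.* By (D.6), fewer than $(\alpha/2)\log T$ periods use an arm other than $0$. So at least $(\alpha/2)\log T$ scales contain a pull of arm $0$ by time $T$. Let $L$ be a large integer. Take every $L$th such scale and choose one pull of arm $0$ in it, at times $u_1<u_2<\cdots$.

Across each *window* $(u_i,u_{i+1})$, the quantity $\log h_t$ rises by at least $L-1$. Call the window *short* if it rises by at most $4L/\alpha$. The total rise is at most $(1+o(1))\log T$, so at least $(\alpha/(4L)-o(1))\log T$ windows are short.

*Step 2: Many short windows contain a survey.* Suppose $r\ge1$ windows contain no observation of coordinate 2 and share the value $n_2=n$. By (R1) at the $n$th observation and (R2) at the end of the last of these windows,
$$E_{2,n}-E_{2,n-1}\ge r(L-1)-2\Gamma.$$
For large $L$ this implies $\zeta_{2,n}\ge rL/2$. The number of windows with no observation of coordinate 2 is therefore at most
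$$\frac2L\sum_{n\le n_2(T)}\zeta_{2,n}\mathbb 1\{\zeta_{2,n}\ge L/2\}+O(1).$$
By the strong law and (D.6), we can fix $L$ so that this is eventually at most $(\alpha/(8L))\log T$. Since $N_2(T)=o(\log T)$, at least $(\alpha/(8L)-o(1))\log T$ short windows contain a survey.

*Step 3: At many surveys, coordinate 1 is nearly settled.* Define
$$D_n=\max_{0\le n'\le n}\ \sum_{n'<i\le n}\Big(\frac1{2\nu_1}-\zeta_{1,i}\Big).$$
By (D.4), $E_{1,n}\ge E_{1,n'}-D_n$ whenever $n'\le n$ and $n'$ is large. The summands are i.i.d. with negative mean. Extending them to negative indices bounds $D_n$ by a finite stationary ergodic sequence. Hence the upper density of $\{n:D_n>D\}$ is almost surely bounded by a number that tends to zero as $D\to\infty$.

Different surveys occur at different values of $n_1$. We can therefore fix $D$ so that, eventually, at least $(\alpha/(16L))\log T$ of the surveys from Step 2 have $D_{n_1(t-1)}\le D$. By (R2) at the start of its window, each such survey satisfies
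$$E_1(t)\ge\log h_{t+1}-\Gamma',\qquad \Gamma'=\Gamma+D+4L/\alpha.\tag{D.7}$$

*Step 4: A positive fraction of these surveys lead to arm 2.* Whether period $t$ is a survey satisfying (D.7) is determined by $\mathcal F_{t-1}$. At each such survey, with a fixed probability $p>0$, the two new observations have
$$\zeta_1>\Gamma+\Gamma'+1\qquad\text{and}\qquad\zeta_2<-2\Gamma-1.$$
By the martingale strong law, this happens at an asymptotic fraction $p$ of all surveys satisfying (D.7). When it does, (D.4), (D.7) and (R1) give
$$E_1(t+1)>\log h_{t+1}+\Gamma,\qquad E_2(t+1)<\log h_{t+1}-\Gamma.$$
In period $t+1$, rule (R1) then excludes arms $1$ and $3$, and rule (R2) excludes arm $0$. The planner must pull arm $2$. Thus
$$N_2(T)\ge\Big(\frac{p\,\alpha}{16L}-o(1)\Big)\log T,$$
which contradicts (D.6). This proves (D.1) and Lemma 4. □
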